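# ONE FLOW SUFFICES: A SHORT PROOF OF ZERO-SET PRESERVATION FOR COMPRESSED FIELDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A neural signed distance field stores a shape as its zero set, and compressing the network moves that set. The main geometric theorem of CertINR says that the movement is an ambient isotopy and that the Hausdorff distance is at most $\varepsilon/(m-\kappa)$. Here $\varepsilon$ bounds the compression residual $g$, while $m>\kappa$ bound the reference gradient from below and the residual gradient from above near the surface. We prove this theorem by writing the isotopy down: move each point $x$ along the normalized gradient flow of the reference field for time $g(x)$. The verification reduces to two facts about functions of one variable. The same proof gives the optimal distance bound $\varepsilon/m$ and needs only one derivative of $g$.

## 1 INTRODUCTION

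Implicit neural representations describe a surface as the zero set of a network $f$. Compression replaces $f$ by a decoded field $\widehat f=f+g$, and even a uniformly small residual $g$ can create components or holes. CertINR (Anonymous, 2026) excludes such changes by comparing gradients on a band around the surface. We take this guarantee, its Theorem 8, as that paper's main theorem. The proof there builds a time-dependent velocity from the fields $f+tg$, checks a transport identity, and runs a first-exit argument forward and backward in time.

We show that the moving surface need not be tracked. Along the normalized gradient flow of $f$, the value of $f$ rises at unit rate, so *adding $g(x)$ to the field has the same effect as flowing for time $g(x)$*. This observation has three consequences.

**Explicit isotopy.** A single autonomous flow $\varphi$, which does not depend on $g$, gives the isotopy $\Psi_t(x)=\varphi_{tg(x)}(x)$. The whole argument consists of Section 4.1 and the three steps of Appendix A.

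**Optimal displacement.** The flow has speed at most $1/m$ and runs for time at most $\varepsilon$. This improves $\varepsilon/(m-\kappa)$ to $\varepsilon/m$, which is attained (Section 4.2).

**Cellwise guarantee.** Gradients are compared point by point, so the same map also proves the cellwise form of the theorem (Section 4.3).

## 2 RELATED WORK

The stability of a compact regular zero set is a case of Thom's isotopy theorem (Abraham & Robbin, 1967). Its usual proof interpolates between the two functions and integrates a vector field adapted to the interpolation, in the manner of Moser (1965). Enciso & Peralta-Salas (2013, Theorem 3.1) use this method for noncompact level sets, and Lerario et al. (2025, Theorem 3.8) use it to bound Hausdorff distances. Appendix G of Anonymous (2026) is the shortest complete version we know for the statement at hand. Another standard route identifies the band with a product, writes the new surface as a graph, and slides the graph along the fibers with a cutoff. Chazal & Cohen-Steiner (2004) give a purely topological criterion for surfaces in three-space. Our map also slides along fibers, but it needs no product coordinates or graph, and it is ambient from the start.

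Both ingredients of the construction are known. The cut-off field $\nabla f/\|\nabla f\|^2$ is used by Milnor (1963, Theorem 3.1) to move one level of $f$ to another, which is the case of constant $g$. Maps of the form $x\mapsto\varphi_{\alpha(x)}(x)$ are the *smooth shifts* of Maksymenko (2003), the closest antecedent of our invertibility step. He shows that a proper smooth shift is a diffeomorphism exactly when the derivative of $\alpha$ along the flow is nowhere $-1$ (Theorem 5.0.11 in the arXiv version). We prove the case we need directly. Our contribution is to take the residual itself as the shift time for Milnor's flow. We have not found this proof in the literature.

Distance estimates of the form "value error divided by gradient" are also familiar. Nazarov & Sodin (2016, Section 4.2) use one to locate the components of a zero set that survive a perturbation. Karki et al. (2026, Lemma 4.1) give one for neural fields, with a second-order error term. Here the estimate bounds the displacement of every point under the isotopy.

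## 3 PROBLEM SETUP

Let $\Omega\subset\mathbb R^d$ be compact, and let $f$ and $g$ be real functions defined on a neighborhood of $\Omega$. Vector norms are Euclidean. For $a>0$ and $t\in[0,1]$, put

$$K_a=\{x\in\Omega:|f(x)|\le a\},\qquad S_t=\{x\in\Omega:f(x)+tg(x)=0\}.$$

The reference and decoded surfaces are $S=S_0$ and $\widehat S=S_1$. An *ambient isotopy supported in* $K_a$ is a family $(\Psi_t)_{t\in[0,1]}$ of bijections of $\mathbb R^d$ that starts at the identity, fixes every point outside $K_a$, and has $\Psi_t(x)$ and $\Psi_t^{-1}(x)$ jointly $C^1$ in $(t,x)$.

Theorem 8 of Anonymous (2026) assumes that $f$ and $g$ are $C^2$, that $S\neq\emptyset$ and $K_a\subset\operatorname{int}\Omega$, and that

$$\sup_\Omega|g|\le\varepsilon<a,\qquad \sup_{K_a}\|\nabla g\|\le\kappa<m\le\inf_{K_a}\|\nabla f\|.\tag{1}$$

It concludes that an ambient isotopy supported in $\operatorname{int}\Omega$ carries $S$ onto $\widehat S$, and that the Hausdorff distance obeys $d_H(S,\widehat S)\le\varepsilon/(m-\kappa)$. That paper's network bounds supply the constants in Equation (1). We neither use nor reprove them.

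Beyond elementary calculus, we use two textbook facts.

**Flows** (Hartman, 1964, Chapters II and V). A compactly supported $C^1$ vector field on $\mathbb R^n$ has unique integral curves, defined for all time. Its flow $\varphi_s(x)$ is $C^1$ in $(s,x)$, with $\varphi_0=\mathrm{id}$ and $\varphi_r\circ\varphi_s=\varphi_{r+s}$.

**Implicit functions.** If a real $C^1$ function $h(s,p)$ has $h=0$ and $\partial_sh\ne0$ at $(s_0,p_0)$, its zeros near that point form the graph of a $C^1$ function $s(p)$.

## 4 GEOMETRIC GUARANTEES

The linear case shows the idea. If $f(x)=\langle n,x\rangle$ for a unit vector $n$, then

$$f\big(x+g(x)n\big)=f(x)+g(x).$$

The shear $x\mapsto x+g(x)n$ therefore sends decoded zeros to reference zeros. When $g$ is bounded and $\|\nabla g\|<1$, it is an increasing bijection of every line parallel to $n$. For a general field, we replace these lines by gradient curves.

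### 4.1 THE RESIDUAL SHIFT

Assume that $f$ is $C^2$, that $K_a\subset\operatorname{int}\Omega$, that $\|\nabla f\|\ge m>0$ on $K_a$, and that $0\le\varepsilon<a$. Choose a smooth $\beta:\mathbb R\to[0,1]$ that equals one on $[-\varepsilon,\varepsilon]$ and has compact support in $(-a,a)$. Set

$$X=\beta(f)\,\frac{\nabla f}{\|\nabla f\|^2}\ \text{ on }K_a,\qquad X=0\ \text{ elsewhere}.\tag{2}$$

This field is $C^1$ on the open set $\{x\in\operatorname{int}\Omega:|f(x)|<a\}$ and vanishes outside a compact subset of it. It is therefore $C^1$ on $\mathbb R^d$ and has a flow $\varphi$. The flow fixes every point outside $K_a$, so it preserves both $\Omega$ and $\operatorname{int}\Omega$. We define the *residual shift* by

$$\boxed{\ \Psi_t(x)=\varphi_{t\,g(x)}(x)\ }\tag{3}$$

for $x\in\Omega$, and by $\Psi_t(x)=x$ otherwise.

The cutoff in Equation (2) multiplies the vector field and leaves the time $g(x)$ alone. As a result, no derivative of the cutoff enters any estimate, however close $\varepsilon$ is to $a$.

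### 4.2 ISOTOPY AND DISPLACEMENT

Theorem 1 states that the residual shift is the required deformation.

**Theorem 1** (Zero-set preservation by a shift). *In the setting of Section 4.1, let $g$ be $C^1$, with $|g|\le\varepsilon$ on $\Omega$ and $\|\nabla g\|<\|\nabla f\|$ at each point of $K_a$. Then $(\Psi_t)$ is an ambient isotopy supported in $K_a$, and for all $t\in[0,1]$ and $x\in\mathbb R^d$,*

$$\Psi_t^{-1}(S)=S_t,\qquad \|\Psi_t(x)-x\|\le t\varepsilon/m.$$

*In particular, the isotopy $(\Psi_t^{-1})$ carries $S$ onto $\widehat S$, and $d_H(S,\widehat S)\le\varepsilon/m$ if $S\ne\emptyset$.*

*Proof.* The three steps are given in Appendix A. □

Equation (1) implies these hypotheses, and $\varepsilon/m\le\varepsilon/(m-\kappa)$. Theorem 1 thus contains Theorem 8 of Anonymous (2026) in full. Appendix A also shows that $\varepsilon/m$ cannot be lowered for any admissible $\varepsilon,a,m,\kappa$.

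### 4.3 CELLWISE BOUNDS

A verifier reports its bounds one spatial cell at a time. Corollary 2 covers this situation and contains Corollary 9 of Anonymous (2026), whose bound is the second term in Equation (4).

**Corollary 2** (Cellwise guarantee). *Let $f$ be $C^2$ and $g$ be $C^1$, with $S\neq\emptyset$, $K_a\subset\operatorname{int}\Omega$, and $|g|\le\varepsilon<a$ on $\Omega$. Suppose that finitely many cells $B$ cover $K_a$ and that, on each of them,*

$$\|\nabla g\|\le\kappa_B<m_B\le\|\nabla f\|,\qquad |g|\le U_B.$$

*Then an ambient isotopy supported in $K_a$ carries $S$ onto $\widehat S$, and*

$$d_H(S,\widehat S)\le\min\left\{\frac{\varepsilon}{\min_Bm_B},\ \max_B\frac{\min\{\varepsilon,U_B\}}{m_B-\kappa_B}\right\}.\tag{4}$$

*Proof.* Appendix B derives this from Theorem 1. □

The first term in Equation (4) uses only quantities that the verifier already computes, and it stays bounded as a gap $m_B-\kappa_B$ tends to zero.

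## 5 DISCUSSION AND CONCLUSION

The residual shift replaces the transport of a moving surface by a formula. Table 1 compares the two arguments. The one step we add is solving a monotone scalar equation, since a shift, unlike a flow map, is not automatically invertible.

Table 1: The interpolation proof (Anonymous, 2026, Appendix G) and the proof given here.

| | Interpolation | Residual shift |
|---|---|---|
| Vector field | Time-dependent, built from $f$, $g$, and both gradients | Autonomous, built from $f$ |
| Matching the zero sets | Transport identity, first-exit argument, backward pass | Uniqueness for $u'=\beta(u)$ |
| Invertibility | Theory of time-dependent flows | Root of an increasing function |
| Regularity of $g$ | $C^2$ | $C^1$ |
| Distance bound | $\varepsilon/(m-\kappa)$ | $\varepsilon/m$, optimal |

The proof also separates the roles of the hypotheses. Matching the zero sets and bounding the displacement use only the size of $g$. Its gradient is needed only to invert the map, which is why $\kappa$ drops out of the distance. Our argument treats scalar fields, as the original theorem does, whereas the interpolation method also applies to zero sets of higher codimension.

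## APPENDIX OVERVIEW

Appendix A proves Theorem 1 and shows that its constant is optimal. Appendix B proves the cellwise corollary.

## A PROOF OF THEOREM 1

*Proof of Theorem 1.* By construction, $\Psi_t(x)$ is $C^1$ in $(t,x)$, and it equals $x$ when $t=0$ or $x\notin K_a$.

**Step 1: Zero sets.** Fix $x\in\Omega$ and put $s=tg(x)$, so that $|s|\le\varepsilon$. By Equation (2), the function $u(r)=f(\varphi_r(x))$ solves $u'=\beta(u)$. For $r$ between $0$ and $s$, so does $r\mapsto r-s$, because its values lie in $[-\varepsilon,\varepsilon]$, where $\beta=1$. By uniqueness, the two solutions agree at $r=s$ if and only if they agree at $r=0$. That is,

$$f(\Psi_t(x))=0\iff f(x)+tg(x)=0.$$

Hence the preimage of $S$ under $\Psi_t$ is $S_t$.

**Step 2: Invertibility.** Fix $y\in\operatorname{int}\Omega$. By Equation (3), $\Psi_t(x)=y$ holds exactly when $x=\varphi_{-s}(y)$ for a root $s$ of

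$$h(s)=s-t\,g(\varphi_{-s}(y)).$$

We have $h(-\varepsilon)\le0\le h(\varepsilon)$. Moreover,

$$h'(s)=1+t\,\langle\nabla g,X\rangle(\varphi_{-s}(y))>0,$$

since $|\langle\nabla g,X\rangle|\le\|\nabla g\|/\|\nabla f\|<1$ on $K_a$ and $X=0$ elsewhere. So $h$ has exactly one root $\sigma(t,y)$, which is $C^1$ in $(t,y)$ by the implicit function theorem. Thus $\Psi_t$ is bijective. Its inverse is $y\mapsto\varphi_{-\sigma(t,y)}(y)$ on $\operatorname{int}\Omega$ and the identity off $K_a$, and these two open sets cover $\mathbb R^d$, so the inverse is jointly $C^1$.

**Step 3: Distance.** The flow has speed $\|X\|\le1/m$ and runs for time $|tg(x)|\le t\varepsilon$, so $\|\Psi_t(x)-x\|\le t\varepsilon/m$. Since $\Psi_1$ maps $\widehat S$ onto $S$, both directed Hausdorff distances are at most $\varepsilon/m$. □

**Optimality.** Given $0\le\varepsilon<a$ and $0\le\kappa<m$, let $R=1+2a/m$ and take

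$$\Omega=\{1\le\|x\|\le2R-1\},\qquad f(x)=m(\|x\|-R),\qquad g\equiv-\varepsilon.$$

Equation (1) holds, and $K_a\subset\operatorname{int}\Omega$ because $|f|=2a$ on $\partial\Omega$. The zero sets are concentric spheres of radii $R$ and $R+\varepsilon/m$, so $d_H(S,\widehat S)=\varepsilon/m$.

## B PROOF OF COROLLARY 2

*Proof of Corollary 2.* Theorem 1 applies with $m=\min_Bm_B$. It gives the isotopy and the first bound in Equation (4).

For the second bound, fix $y\in S$, write $\sigma(t)=\sigma(t,y)$, and consider the path $x(t)=\varphi_{-\sigma(t)}(y)\in S_t\subset K_a$. Its velocity is $x'=-\sigma'X$. Differentiating $\sigma(t)=tg(x(t))$ gives $\sigma'=g-t\sigma'\langle\nabla g,X\rangle$, so

$$x'(t)=-\frac{g\,X}{1+t\langle\nabla g,X\rangle},$$

with the right side evaluated at $x(t)$. If $x(t)$ lies in the cell $B$, then $\|X(x(t))\|\le1/m_B$, and therefore

$$\|x'(t)\|\le\frac{\min\{\varepsilon,U_B\}/m_B}{1-\kappa_B/m_B}=\frac{\min\{\varepsilon,U_B\}}{m_B-\kappa_B}.$$

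The length of the path is at most the maximum of this quantity over the cells. The map $y\mapsto x(1)$ is a bijection from $S$ to $\widehat S$, so that maximum bounds $d_H(S,\widehat S)$. □
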